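# RECOVERY THRESHOLDS FOR A GAUSSIAN SOURCE IN ELLIPTICAL NOISE, AND THE VALUE OF KNOWING THE TEXTURE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One Gaussian source of power $p$, with an arbitrary unknown steering vector, is observed through $n$ snapshots of dimension $N$, where $N/n\to c$. The noise is $\sqrt\tau w$, with $w$ uniform on the sphere of radius $\sqrt N$ and $1/\tau$ uniformly integrable. We find the exact recovery threshold, over all estimators, when the law of $\tau$ consists of a smooth part and finitely many atoms. With $q=p/\tau$, a smooth snapshot counts for $q^2$ and an atomic one for $2q^2+2q+2(2+q)/(4+q)^2$. Recovery is possible if the average count exceeds $c$ and impossible if it is smaller. In particular, for noise of fixed norm and $c<1/4$, arbitrarily weak sources are recoverable. A spectral method attains the threshold given only $p$ and a lower bound on the masses of the atoms. In contrast, for $c<1/4$ and small fixed $p$, we construct $N$-dependent texture laws for which recovery is possible if the law is known and impossible otherwise.

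*Index Terms*— Random matrix theory, MUSIC, elliptical distribution, weak recovery, phase retrieval.

## I. INTRODUCTION

The MUSIC algorithm [3] and its large-array correction G-MUSIC [4] locate sources through estimated eigenvectors. Robust G-MUSIC [1], [2] extends them to impulsive noise $\sqrt{\tau_i}w_i$, where $\|w_i\|^2=N$ and the textures $\tau_i$ have law $\nu$. It requires the source power to exceed a threshold. For Gaussian $w_i$ and finitely many known noise levels, the best possible threshold is

$$\int (p/t)^2\,\nu(dt)=c. \qquad (1)$$

It is attained by optimally weighted principal components [5], and no estimator does better [6]. See [7] for doubly heteroscedastic noise.

In all these analyses the noise is Gaussian given its texture, or is replaced by such a noise, so the norm of a snapshot serves only to measure its noise level. We ask what else the norms reveal in the model of [1] itself. This bears on two points of that article. It models outliers by an atom of $\nu$ at a large value, and (1) says that these snapshots are nearly worthless. It also leaves open whether its estimators gain from knowing $\nu$, a question that can be put to all estimators.

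The energy of a snapshot differs from $N\tau_i$ by a term of order $\sqrt{p\tau_i}$ when $p/\tau_i$ is small. At an atom this term is observable. After rescaling, it is a noisy phase retrieval measurement of the steering vector, and its quality does not vanish with $p/\tau_i$. For one Gaussian source and $\nu=\varepsilon_0\nu^{\rm s}+\sum_j\varepsilon_j\delta_{t_j}$, with $\nu^{\rm s}$ smooth and finitely many atoms, Theorem 1 shows that the exact threshold is $\kappa=c$, where

$$\kappa=\varepsilon_0\int\frac{p^2}{t^2}\,\nu^{\rm s}(dt)+\sum_{j\ge1}\varepsilon_jJ\Big(\frac p{t_j}\Big),\qquad J(q)=2q^2+2q+\frac{2(2+q)}{(4+q)^2}. \qquad (2)$$

Since $J(q)\ge q^2+1/4$, every atom improves on (1). For these laws, knowing $\nu$ does not change the threshold. Theorem 2 gives laws for which it does.

Several tools are borrowed. The spectral analysis follows that of phase retrieval in [9], [10], and the weight $b/(1+b)$ below is the optimal preprocessing of [10], [11]. The converse is a conditioned moment argument in the spirit of [8], [10]. That non-Gaussian noise with independent entries can lower a spectral threshold is shown in [8]. The main new step is an inequality, Proposition 2, which makes the two bounds meet at every signal-to-noise ratio. They need not meet for general measurement channels [10].

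Section II sets up the model, and Section III contains the results and their proofs.

## II. MODEL

We observe

$$y_i=\sqrt{p_N}\,a\,s_i+\sqrt{\tau_i}\,w_i,\qquad i=1,\dots,n,$$

where $a\in\mathbb C^N$ is a unit vector, $s_i\sim\mathcal{CN}(0,1)$, $w_i$ is uniform on the sphere of radius $\sqrt N$, and $\tau_i\sim\nu_N$, all independent. Throughout, $N/n\to c\in(0,\infty)$, $0<p_N\to p\in[0,\infty)$, and $1/\tau_1$ is uniformly integrable over $N$. We say that *recovery is impossible* if, for $a$ uniform on the unit sphere, every unit-norm estimator satisfies $E|\hat a^*a|^2\to0$.

Call a sequence of laws $\nu^{\rm s}_N$ *smooth* if it converges weakly to a law $\nu^{\rm s}$ on $(0,\infty)$ and, for $\tau\sim\nu_N^{\rm s}$,

$$\sup_{|h|\le\log N}d_{TV}(N\log\tau+h,\ N\log\tau)\to0 .$$

Every fixed absolutely continuous law is smooth, by continuity of translations in $L^1$. So is the law $\nu_G$ of $\chi^2_{2N}/2N$, which gives Gaussian noise, since the shift costs $O(h^2/N)$ in relative entropy. Multiplication by a fixed independent positive variable preserves smoothness, which covers compound Gaussian noise.

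*Assumption 1:* $\nu_N=\varepsilon_0\nu_N^{\rm s}+\sum_{j\ge1}\varepsilon_j\delta_{t_j}$, where $\nu^{\rm s}_N$ is smooth, $\varepsilon_0\ge0$, and the finitely many distinct atoms $t_j>0$ and their masses $\varepsilon_j>0$ are fixed.

Put $q_i=p_N/\tau_i$, $\xi_i=a^*w_i$, $z_i=\sqrt{q_i}s_i+\xi_i$ and $D(q)=\sqrt{q(4+q)}$. Then

$$R_i\triangleq\|y_i\|^2=\tau_i\big(N+D(q_i)\Lambda_i\big),\qquad \Lambda_i=\frac{\sqrt{q_i}|s_i|^2+2\,{\rm Re}\,\bar s_i\xi_i}{\sqrt{4+q_i}}. \qquad (3)$$

We also write $x_i=\sqrt N y_i/\|y_i\|$, $\zeta_i=a^*x_i$ and $\hat q_i=Np_N/R_i$. The law of $(R_i,\zeta_i)$ does not depend on $a$. Given this pair, the component of $x_i$ orthogonal to $a$ is isotropic.

The ratio $N\tau_i/R_i$ tends to one in probability and is at most $(1-|\xi_i|^2/N)^{-1}$, whose moments stay bounded. Hence $\zeta_i-z_i\to0$ and $\hat q_i/q_i\to1$ in probability, and $|\zeta_i|^2$ and $\hat q_i$ are uniformly integrable. In particular $\max_i|\zeta_i|^2=o_P(N)$.

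By Scheffé's lemma, $\xi_i\to\mathcal{CN}(0,1)$ in total variation. For $q\ge0$, let $(z,\Lambda)$ be defined as above with a Gaussian $\xi$, and set

$$v=1+q,\qquad \alpha_\pm=\frac12\Big(1\pm\sqrt{\frac q{4+q}}\Big),\qquad \pi_\pm=\frac{\alpha_\pm^2}{v\,\alpha_\mp}.$$

Thus $\alpha_+\alpha_-=1/(4+q)$ and $\pi_++\pi_-=1$. Diagonalizing the Hermitian form in (3) gives independent $g_\pm\sim\mathcal{CN}(0,1)$ such that

$$\Lambda=\alpha_+|g_+|^2-\alpha_-|g_-|^2,\qquad z=\sqrt{v\pi_+}\,g_++\sqrt{v\pi_-}\,g_- . \qquad (4)$$

So $\Lambda$ has density $f(x)=e^{-|x|/\alpha_\pm}$, where $\pm$ is the sign of $x$. It is independent of $\min_\pm\alpha_\pm|g_\pm|^2$, which is exponential with mean $\alpha_+\alpha_-$. It follows that

$$\beta_q(x)\triangleq E\big[|z|^2\mid\Lambda=x\big]-1=\frac{\alpha_\pm}{\alpha_\mp}|x|-\frac2{4+q}\ \ge-\frac12 .$$

The variable $\beta_q(\Lambda)$ has mean $q$ and variance $v^2-d$, where $d=1-2(2+q)/(4+q)^2$. Therefore $E\beta_q(\Lambda)^2=J(q)$. Note that $d<1$, and $d\le0.76$ for $q\le1$.

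## III. MAIN RESULTS

### III-A. Theoretical results

Proposition 1 turns any prediction of $|\zeta_i|^2$ from the norms into an estimator. Propositions 2 and 3 give the converse. Theorems 1 and 2 then follow.

*Proposition 1 (Weighted eigenvector):* Let $\hat b_i\ge-1/2$ be functions of $R_1,\dots,R_n$. Suppose that the empirical law of $(\hat b_i,|\zeta_i|^2)$ converges weakly, in probability, to that of a pair $(b,X)$ with $E[X\mid b]=1+b$ and $Eb^2>c$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be the eigenvalues, and $\hat a$ the leading unit eigenvector, of

$$\hat M=\frac1n\sum_{i=1}^n\frac{\hat b_i}{1+\hat b_i}\,x_ix_i^* .$$

Then $|\hat a^*a|^2$ and $\hat\rho\triangleq1-\frac1n\sum_{j\ge2}(\hat\lambda_1-\hat\lambda_j)^{-1}$ both converge in probability to the unique root $\rho\in(0,1)$ of

$$(1-\rho)\,E\frac{b^2}{1+\rho b}=c. \qquad (5)$$

*Proof:* The left side of (5) decreases strictly from $Eb^2$ to $0$, so $\rho$ is well defined. Take $a=e_1$ and put $\omega_i=\hat b_i/(1+\hat b_i)\in[-1,1)$ and $\omega=b/(1+b)$.

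Write $x_i=(\zeta_i,\sqrt{N-|\zeta_i|^2}\,G_i/\|G_i\|)$, with independent $G_i\sim\mathcal{CN}(0,I_{N-1})$ that are independent of all $(R_j,\zeta_j)$. Replacing $x_i$ by $(\zeta_i,G_i)$ changes $\hat M$ by $o_P(1)$ in norm. This is harmless, since the top eigenvalue will turn out to be isolated. The blocks of the new matrix are

$$m_0=\tfrac1n\sum\omega_i|\zeta_i|^2,\qquad m_1=\tfrac1n\sum\omega_i\bar\zeta_iG_i,\qquad B=\tfrac1n\sum\omega_iG_iG_i^* .$$

Let $\psi(\sigma)=\sigma\big(c+E\frac\omega{\sigma-\omega}\big)$, which is convex on $(1,\infty)$. We use two known facts.

- The spectral law of $B$ converges. If $\psi'(\sigma)>0$, the limit is supported strictly to the left of $\psi(\sigma)$, and its Cauchy transform at $\psi(\sigma)$ is $1/(c\sigma)$ [12], [13].
- For a fixed real linear combination of independent complex Wishart matrices with proportional dimensions, the largest eigenvalue converges to the right edge of the limiting law. This is an instance of strong asymptotic freeness [14].

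Sort the $\omega_i$ into many equal blocks. With probability tending to one, each block can be raised to a deterministic value at most $1$, so that the new limiting law is as close as we wish to that of $\omega$. This increases $B$. Applying both facts at a point slightly below $\sigma$ shows that $\lambda_{\max}(B)$ stays a fixed distance below $\psi(\sigma)$ whenever $\psi'(\sigma)>0$. The same holds if one term of $B$ is deleted.

Let $Q=(\psi(\sigma)-B)^{-1}$. Then $\frac1n{\rm tr}\,Q\to1/\sigma$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give $\frac1nG_i^*QG_i=(\sigma-\omega_i)^{-1}+o_P(1)$ for all but $o_P(n)$ indices.

The matrix $(\frac1nG_i^*QG_j)_{i,j}$ has bounded norm, and the phases of the $\zeta_i$ are uniform and independent of everything else. The off-diagonal part of $m_1^*Qm_1$ therefore has conditional variance $O_P(\max_i|\zeta_i|^2/n)=o_P(1)$. Consequently $\Xi(\lambda)=\lambda-m_0-m_1^*(\lambda-B)^{-1}m_1$ satisfies

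$$\Xi(\psi(\sigma))\to\psi(\sigma)-E\omega X-E\frac{\omega^2X}{\sigma-\omega}=\sigma\Big(c-E\frac{b\,\omega}{\sigma-\omega}\Big). \qquad (6)$$

At $\sigma=1/(1-\rho)$ we have $\omega/(\sigma-\omega)=(1-\rho)b/(1+\rho b)$, so the limit in (6) vanishes. Its derivative in $\sigma$ there is $A=(1-\rho)E\frac{b^2(1+b)}{(1+\rho b)^2}>0$, and (5) gives $\psi'(\sigma)=\rho A>0$.

Above $\lambda_{\max}(B)$ the function $\Xi$ is increasing and concave. Hence its root, which is the top eigenvalue, tends to $\psi(\sigma)$, and its derivative at the root tends to $1/\rho$. The squared first coordinate of the eigenvector is the inverse of this derivative. Finally, interlacing gives $1-\hat\rho\to1/\sigma=1-\rho$. ∎

For $t\in(0,1)$, define the Mehler kernel

$$K_t(z,z')=\frac1{1-t}\exp\frac{2\sqrt t\,{\rm Re}\,z\bar z'-t(|z|^2+|z'|^2)}{1-t}.$$

*Proposition 2 (Two-copy inequality):* There is a continuous function $\gamma=\gamma(q,t)\in[0,1]$ such that, for all $q\ge0$ and $t\in(0,1)$, the quantity

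$$E\Big[K_t(z,z')\,e^{-\gamma(|z|^2+|z'|^2-2v)}\Big]$$

is at most $(1-t)^{-q^2}$ if $z'$ is an independent copy of $z$. It is at most $(1-t)^{-J(q)}$ if $z'$ is a conditionally independent copy given $\Lambda$.

*Proof:* **Step 1: normalization.** Put $\lambda=t/(1-t)$. Define $\lambda'>0$ by $\lambda'(1+\lambda')=v^2\lambda(1+\lambda)$, so that $v\lambda\le\lambda'\le v^2\lambda$. Set $r=\lambda'/(1+\lambda')$ and

$$\gamma=\frac{\lambda'}v-\lambda=\lambda\Big(\frac{v(1+\lambda)}{1+\lambda'}-1\Big),\qquad 0\le\gamma\le\frac{q\lambda}{1+v\lambda}\le\min(1,qt).$$

The integrand then equals $e^{\Phi}K_r(z/\sqrt v,z'/\sqrt v)$, where $\Phi=2\gamma v+\log\frac{1+\lambda}{1+\lambda'}$. We have $\Phi=0$ at $q=0$ and $\partial_q\Phi=2\gamma$, so $\Phi\le q^2t\le-q^2\log(1-t)$. For independent copies the kernel $K_r$ has mean one, which proves the first claim.

For the second claim let $X=|z|^2/v$, a standard exponential variable, and let $L_k$ be the Laguerre polynomials. By the Hille–Hardy formula [15], the phase average of $K_r$ is $\sum_kr^kL_k(X)L_k(X')$. The bound $|L_k(x)|\le e^{x/2}$ allows termwise integration. With $C_k=E\big(E[L_k(X)\mid\Lambda]\big)^2\le1$, it remains to prove

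$$\sum_{k\ge0}C_kr^k\le(1+\lambda)^{v^2\chi},\qquad \chi\triangleq C_1=1-d/v^2. \qquad (7)$$

**Step 2: the case $q\ge2/3$.** Here $d\le qv^2/(1+2q)$, because the right side increases, exceeds $0.79$ at $q=2/3$, and exceeds $1$ at $q=1$. Equivalently, $1-\chi\le\chi q/v$. Using $C_k\le1$ for $k\ge2$,

$$\sum_{k\ge1}C_kr^k\le\lambda'\big(\chi+(1-\chi)r\big)\le\frac{\chi\lambda'}{1-rq/v}=\frac{\chi\lambda'(1+\lambda')}{1+\lambda'/v}\le v^2\chi\lambda .$$

Since $v^2\chi\ge1$, Bernoulli's inequality gives (7).

**Step 3: reduction to coefficients.** From now on $q\le2/3$. Put $u=v^{-2}$. The right side of (7) is at least $(1+u\lambda')^{\chi/u}=\sum_k\Gamma_kr^k$. Logarithmic differentiation gives $k\Gamma_k=\sum_{j=1}^kl_j\Gamma_{k-j}$, where $l_j=\chi\sum_{m<j}(1-u)^m$ is nondecreasing in $j$. Thus

$$\Gamma_0=1,\qquad\Gamma_1=\chi,\qquad\Gamma_2=\tfrac12\chi(2+\chi-u),\qquad\frac{\Gamma_{k+1}}{\Gamma_k}\ge1-\frac{1-\chi}{k+1}. \qquad (8)$$

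We shall show that $C_k\le\Gamma_k$ for $k\ge2$.

Let $F_k(x)=f(x)E[L_k(X)\mid\Lambda=x]$ and $Z_\pm=1-(1\mp\alpha_\pm\sigma)^{-1}$. By (4), tilting by $e^{\sigma\Lambda}$ makes $X$ exponential with mean $1-\pi_+Z_+-\pi_-Z_-$. The mean of $L_k$ under an exponential law of mean $m$ is $(1-m)^k$. Therefore

$$\int F_k(x)e^{\sigma x}dx=(1-Z_+)(1-Z_-)(\pi_+Z_++\pi_-Z_-)^k,$$

and this extends analytically to $-1/\alpha_-<{\rm Re}\,\sigma<1/\alpha_+$. Moreover,

$$C_k=\int\frac{F_k^2}f\le I_k^++I_k^-,\qquad I_k^\pm\triangleq\int_{\mathbb R} F_k(x)^2e^{\pm x/\alpha_\pm}dx .$$

Put $U_\pm(y)=4/\big((1+\alpha_\pm)^2+\alpha_\mp^2y^2\big)$ and $\mu_\pm=\pi_\mp(\alpha_\pm+\pi_\pm)$. On the line $\sigma=\pm(1+\mathrm iy)/(2\alpha_\pm)$ one has $|Z_\pm|=1$, $1-|Z_\mp|^2=\alpha_\pm U_\pm$ and $|Z_+-Z_-|^2=U_\pm$. Hence $|\pi_+Z_++\pi_-Z_-|^2=1-\mu_\pm U_\pm$, and Plancherel's theorem yields

$$I_k^\pm=\alpha_\pm E\big[U_\pm(1-\mu_\pm U_\pm)^k\big], \qquad (9)$$

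where $y$ is standard Cauchy.

**Step 4: decay in $k$.** Fix a sign and write $\mu U(y)=mS$, with $m=\mu U(0)\le1$ and $S\in(0,1]$. At $y=0$ the numbers $Z_\pm$ have opposite signs and modulus at most one. So $1-m\le\pi_+^2$.

Under the weight in (9), the density of $S$ is proportional to $\sqrt{S/(1-S)}\,(1-mS)^k$ times a bounded increasing function. Integrating the derivative of $S^{3/2}(1-S)^{1/2}(1-mS)^k$ against that function gives a nonpositive number. Since $1-S\le1-mS$, the weighted mean of $S$ is at least $\frac32/(2+km)$. For $k\ge2$ it follows that

$$(k+1)\Big(1-\frac{I_{k+1}}{I_k}\Big)\ge\frac{3m(k+1)}{2(2+km)}\ge\frac{9m}{4(1+m)}\ge\frac{9(1-\pi_+^2)}{4(2-\pi_+^2)}\ge3.6\,\pi_+\pi_- .$$

The last step is $x^3+\frac58\ge\frac{11}8x$ for $x\geq0$, which follows from the arithmetic–geometric mean inequality. On the other hand,

$$1-\chi=d(4+q)\pi_+\pi_-\le0.76\cdot\tfrac{14}3\,\pi_+\pi_-<3.6\,\pi_+\pi_- .$$

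By (8), $I^\pm_{k+1}/I^\pm_k\le\Gamma_{k+1}/\Gamma_k$ for all $k\ge2$.

**Step 5: the coefficient $k=2$.** For each sign,

$$EU=\frac2{1+\alpha},\qquad EU^2=\frac{2(3+\alpha)}{(1+\alpha)^3},\qquad EU^3=\frac{2(10+5\alpha+\alpha^2)}{(1+\alpha)^5}.$$

We have $I_2^++I_2^-=H_0-2H_1+H_2$, with $H_j=\sum_\pm\alpha_\pm\mu_\pm^jEU_\pm^{j+1}$. Substitution gives

$$H_0=\frac{12+2q}{9+2q},\qquad H_1=\frac{756+792q+344q^2+48q^3}{v^2(9+2q)^3},$$

$$H_2=\frac{4(49572+138429q+189684q^2+149688q^3+70000q^4+18936q^5+2720q^6+160q^7)}{v^4(4+q)(9+2q)^5}.$$

For $q\le1$ these satisfy $H_0\le\frac43$, $H_1\ge(\frac{28}{27}+\frac q3)u$ and $H_2\le\frac{68}{81}u$. Indeed, once denominators are cleared, each difference has zero constant term, and its linear coefficient outweighs all its negative coefficients together.

Also, $d\le0.76$ gives $\Gamma_2\ge\frac32-2.02u+\frac23u^2$. Therefore

$$v^2(\Gamma_2-I_2^+-I_2^-)\ge\frac{v^2}6+\frac{2v}3+\frac2{3v^2}-1.453\ge v+\frac2{3v^2}-1.62\ge3\cdot6^{-1/3}-1.62>0 .$$

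With Step 4, $C_k\le I_k^++I_k^-\le\Gamma_k$ for all $k\ge2$. This proves (7). ∎

*Proposition 3 (Impossibility):* Modify the model so that $\tau_1,\dots,\tau_{n_0}$ are i.i.d. with a smooth law, while the other textures are deterministic and known. For $I$ uniform on $\{1,\dots,n\}$, suppose that $q_I$ is uniformly integrable and that $(1_{I>n_0},q_I)$ converges in law to $(\iota,q)$. If

$$\bar\kappa\triangleq E\big[(1-\iota)q^2+\iota J(q)\big]<c,$$

then recovery is impossible.

*Proof:* **Step 1: the law of $\zeta_i$ given $R_i$.** Call this law $P_i$, and let $\zeta_i'$ be a conditionally independent draw from it. We claim that

$$(1_{I>n_0},\hat q_I,\zeta_I,\zeta_I')\Rightarrow(\iota,q,z,z'), \qquad (10)$$

where $(z,z')$ is as in the first case of Proposition 2 if $\iota=0$, and as in the second if $\iota=1$.

Adjoining a conditionally independent copy multiplies total variation distances by at most a constant. For $i>n_0$, conditioning on $R_i$ is conditioning on $\Lambda_i$. The claim then follows from the convergence of $\xi_i$ in total variation and the continuity of (4) in $q\ge0$.

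For $i\le n_0$, put $V=N\log\tau_i$. By (3), $N\log(R_i/N)=V+H(V,s_i,\xi_i)$, where $H=O(1)$ and $\partial_VH=O(1/N)$ as long as $q_i,s_i,\xi_i$ are bounded. By smoothness, adding to $V$ an independent uniform variable on $[0,\log N]$ costs $o(1)$ in total variation. The map $V\mapsto V+H$ moves a uniform law of that length by $o(1)$. So $R_i$ is asymptotically independent of $(s_i,\xi_i)$ in total variation, and (10) follows.

Next, $P_i$ has a density $h_i$ with respect to the law of $\xi_i$, and

$$E\log h_i(\zeta_i)\le C(1+Eq_i). \qquad (11)$$

To see this, drop the index and write $\xi\bar s/|s|=\xi'+\mathrm i\xi''$. Given $(\tau,s,\xi')$, the norm $R$ is fixed. Moreover $|\zeta|^2$ is a constant plus $(N-\xi'^2)\tau/R$ times an $N\,{\rm Beta}(\frac12,N-1)$ variable. Its mean conditional differential entropy is thus at least $-C-Eq/N$.

The reference density of $|\xi|^2$ is $\frac{N-1}N(1-x/N)^{N-2}$, and $1-|\zeta|^2/N=(N-|\xi|^2)\tau/R$. So the cross entropy is at most $C+Eq$. Extra conditioning only increases relative entropy, which proves (11).

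**Step 2: reduction to a posterior draw.** The posterior density of $a$ is proportional to $W(a')=\prod_ih_i(a'^*x_i)$. Let $a'$ be a draw from it and $T=|a^*a'|^2$. Then $(a',y_1,\dots,y_n)$ has the same law as $(a,y_1,\dots,y_n)$. Every estimator satisfies

$$E|\hat a^*a|^2\le\big(E\|E[aa^*\mid y_1,\dots,y_n]\|_F^2\big)^{1/2}=(ET)^{1/2},$$

so it suffices to show that $T\to0$ in probability.

The normalizer $\int W$ is the likelihood ratio against directions that are uniform and independent of the norms. Hence $P(\int W<e^{-\delta n})\le e^{-\delta n}$ for all $\delta>0$. The prior mass of $\{T\ge t\}$ is $(1-t)^{N-1}$.

For fixed $a'$, the ratio $W(a')/W(a)$ has mean at most one. By (11), $P(W(a)>e^{Mn})\le C/M$. Thus

$$P(T>1-\epsilon)\le e^{-n}+C/M+e^{(M+1)n}\epsilon^{N-1},$$

whose upper limit tends to zero as $\epsilon\to0$ and then $M\to\infty$. By compactness, it remains to show that each $t_0\in(0,1)$ has a neighborhood $\mathcal T$ with $P(T\in\mathcal T)\to0$.

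**Step 3: intermediate overlaps.** Choose $\epsilon$ with $\epsilon<t_0<1-\epsilon$, and take $\mathcal T\subset[\epsilon,1-\epsilon]$. Let $x$ be uniform on the sphere of radius $\sqrt N$, and let $a^*a'=\sqrt t$. The density of $(a^*x,a'^*x)$ relative to the product of its marginals is

$$K_t^N(\zeta,\zeta')=\frac{N-2}{(N-1)(1-t)}\;\frac{\Big(1-\frac{|\zeta'|^2}N-\frac{|\zeta-\sqrt t\zeta'|^2}{N(1-t)}\Big)_+^{N-3}}{\big[(1-|\zeta|^2/N)(1-|\zeta'|^2/N)\big]^{N-2}} .$$

It converges to $K_t$ locally uniformly. On its support $|\zeta'|\le|\zeta|+\sqrt{(1-t)N}$. So, for $|\zeta|^2=o(N)$ and $t\in\mathcal T$,

$$K_t^N(\zeta,\zeta')\le2\epsilon^{-2}e^{2|\zeta|^2}. \qquad (12)$$

Put $\Delta_i(\zeta)=\gamma(\hat q_i,t_0)(|\zeta|^2-1-\hat q_i)$. The weak law of large numbers gives $\sum_i\Delta_i(a^*x_i)=o_P(n)$. By Step 2 the same holds with $a'$ in place of $a$. We may therefore restrict to the event $\mathcal A$ that $T\in\mathcal T$ and that these two sums total at most $\delta n$. Averaging over the components of the $x_i$ orthogonal to $a$,

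$$E\Big[\int1_{\mathcal A}W(a')\,da'\ \Big|\ a,(R_i,\zeta_i)_i\Big]\le e^{\delta n}(1-\inf\mathcal T)^{N-1}\prod_iQ_i, \qquad (13)$$

where $Q_i=\int\sup_{t\in\mathcal T}K_t^N(\zeta_i,\zeta')\,e^{-\Delta_i(\zeta_i)-\Delta_i(\zeta')}P_i(d\zeta')$.

Let $m_i=(1-t_0)^{-\hat q_i^2}$ for $i\le n_0$, and $m_i=(1-t_0)^{-J(\hat q_i)}$ otherwise. If $\max(|\zeta_i|,\hat q_i)\le M$, use $\log Q_i\le\log m_i+Q_i/m_i-1$. Otherwise use $\log Q_i\le C+2|\zeta_i|^2+2\hat q_i$, which by (12) holds for all $i$ with probability tending to one.

These upper bounds are independent over $i$, and uniformly integrable at the random index $I$. Their average thus concentrates at its mean. For almost every $M$, the limit of that mean is given by (10). By Proposition 2, if $M$ is large and then $\mathcal T$ is short, we obtain

$$\frac1n\sum_i\log Q_i\le-\bar\kappa\log(1-t_0)+\delta$$

with probability tending to one. After shortening $\mathcal T$ again, (13) is at most $\exp\big(n[(c-\bar\kappa)\log(1-t_0)+3\delta]\big)$. For small $\delta$ this is $o(e^{-\delta n})$. Dividing by the normalizer gives $P(\mathcal A)\to0$. ∎

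We now construct weights from the data. They use $p_N$ and a number $\delta\in(0,1)$ smaller than the mass of every atom. Let $\mathcal N_i=\{k:N|\log(R_k/R_i)|\le\log N\}$. If $|\mathcal N_i|<\delta n$, set $\hat b_i=\hat q_i$. Otherwise let $\hat R_i$ be the empirical quantile of order $\alpha_-(\hat q_i)$ of $(R_k)_{k\in\mathcal N_i}$, and set

$$\hat b_i=\beta_{\hat q_i}\Big(\frac{N(R_i/\hat R_i-1)}{D(\hat q_i)}\Big). \qquad (14)$$

*Theorem 1 (Exact threshold):* Let Assumption 1 hold, and define $\kappa\in[0,\infty]$ by (2).

1. *Below the threshold.* If $\kappa<c$, recovery is impossible, even when $\nu_N$ and $p_N$ are known.
2. *Above the threshold.* If $\kappa>c$, then with the weights above and for any sequence of unit vectors $a$, both $|\hat a^*a|^2$ and $\hat\rho$ converge in probability to the root $\rho>0$ of (5). Here $b=p/\tau$ with $\tau\sim\nu^{\rm s}$, with probability $\varepsilon_0$, and $b=\beta_{p/t_j}(\Lambda)$ with probability $\varepsilon_j$.

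*Proof:* For item 1, reveal which component of $\nu_N$ produced each texture. The frequencies of the components converge, and Proposition 3 applies conditionally with $\bar\kappa=\kappa$.

For item 2, smoothness implies that $N\log\tau$ gives uniformly vanishing mass to intervals of length $O(\log N)$. Indeed, any fixed number of consecutive translates of such an interval have asymptotically equal masses. Also $N\log(R_k/N\tau_k)=O_P(1)$.

Hence $|\mathcal N_i|=o_P(n)$ if $\tau_i$ comes from the smooth part. If $\tau_i=t_j$, then $\mathcal N_i$ differs from $\{k:\tau_k=t_j\}$ by $o_P(n)$ indices. In that case, since $P(\Lambda<0)=\alpha_-$ and $f>0$, (3) gives $\hat R_i=t_j(N+D(q_i)\,o_P(1))$. So the argument in (14) is $\Lambda_i+o_P(1)$, however small $p_N$ is.

Thus $\hat b_i-b_i\to0$ in probability, where $b_i$ is $q_i$ or $\beta_{q_i}(\Lambda_i)$ according to the component. The pairs $(b_i,|\zeta_i|^2)$ are i.i.d. They converge in law to a pair with $E[X\mid b]=1+b$ and $Eb^2=\kappa$. Proposition 1 concludes. ∎

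In Theorem 1 each atom is sampled many times, so its location can be learned. This fails when most atoms are seen at most once.

*Theorem 2 (Knowing the texture law can be decisive):* Let $c<1/4$ and let $K\ge2/c$ be an integer. Let $\nu_N$ be the empirical law of $Kn$ independent uniform points of $[1/2,3/2]$. There is $p_0>0$ such that the following hold for every fixed power $p\in(0,p_0]$, with expectations including the draw of $\nu_N$.

1. *Unknown law.* Recovery from the snapshots is impossible, even when $p$ and $K$ are known.
2. *Known law.* An estimator of the form in Proposition 1, whose weights use $p$ and $\nu_N$, satisfies $\liminf E|\hat a^*a|^2>0$.

*Proof:* For item 1, reveal the index of the atom used by each snapshot, and the value of each atom used more than once. The fraction of snapshots with a revealed texture has mean below $1/K$. By the bounded differences inequality, it is below $2/K$ with probability tending to one.

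Given this information, the other textures are i.i.d. uniform, hence smooth. Since $q_i\le2p$, every subsequence has a further subsequence on which the convergence required by Proposition 3 holds. As $J$ is increasing, $\bar\kappa\le4p^2+2J(2p)/K$, which is below $c$ for small $p$.

For item 2, condition on $\nu_N$ and put $b_N(R_i)=E[|\zeta_i|^2\mid R_i]-1$. Use the weights $\hat b_i=\max(b_N(R_i),-1/2)$. In the notation of the proof of (11), $R$ is a function of $(\tau,s,\xi')$, while $|z|^2\ge\xi''^2$ and $E[\xi''^2\mid\xi']=(N-\xi'^2)/(2N-1)$. Hence $b_N\ge-1/2-o_P(1)$, and the truncation has no effect in the limit.

Let $\phi$ be a uniformly bounded function of $R$. By uniform integrability, every subsequential limit $(b,X,\phi)$ of $(b_N,|\zeta|^2,\phi)$ satisfies $E[X\mid b,\phi]=1+b$. Therefore

$$Eb^2\ge E\big[2(X-1)\phi-\phi^2\big]. \qquad (15)$$

Let $\hat t$ be the atom nearest to $R/N$, and put $\hat\Lambda=(R/\hat t-N)/D(p/\hat t)$. Then $\hat\Lambda=\Lambda$ when $\hat t=\tau$. Averaged over $\nu_N$,

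$$P(\hat t\ne\tau)\le2Kn\,E|R/N-\tau|\le CK\sqrt p ,$$

where $C$ depends only on $c$. So with probability at least $1/2$, the law $\nu_N$ is such that $P(\hat t\neq\tau\mid\nu_N)\le2CK\sqrt p$. Call these laws good.

Take $\phi=\min(\beta_0(\hat\Lambda),M)$. When $q=0$ and $\hat\Lambda=\Lambda$, the right side of (15) tends to $J(0)=1/4$ as $M\to\infty$. Fix $M$ so that it exceeds $c$. Since $\phi$ is bounded, $X$ has a bounded second moment, and (4) is continuous in $q$, it still exceeds $c$ along any sequence of good laws once $p$ is small.

By Proposition 1, every such sequence has a subsequence along which the overlap has a positive limit. The mean overlap is therefore eventually bounded away from zero, uniformly over good laws. ∎

### III-B. Application to array processing

Let $a=a(\theta_1)$ be a unit steering vector, and let $\eta_N(\theta)=1-|a(\theta)^*a|^2$ be the MUSIC localization function. The component of $\hat a$ orthogonal to $a$ is isotropic. So, under item 2 of Theorem 1, the estimate

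$$\hat\eta_N(\theta)=1-\hat\rho^{-1}|a(\theta)^*\hat a|^2$$

satisfies $\hat\eta_N(\theta)-\eta_N(\theta)\to0$ in probability for each $\theta$. Conversely, the overlap of a unitarily equivariant estimator has a law that does not depend on $a$. Item 1 thus applies, at every steering vector, to the eigenvectors of any such scatter estimate. It does not constrain methods that use the array manifold from the outset.

For comparison, the detectability threshold of robust G-MUSIC in [2] has the form $p_-=c/\int t^{-1}g(t)\,\nu(dt)$, for a function $g$ with $\int g^2d\nu\le c$. By the Cauchy–Schwarz inequality, it is never below the solution of (1). Three cases of (2) show what changes.

*Smooth textures.* Here (2) reduces to (1). The Gaussian threshold is exact for compound Gaussian noise and for every fixed texture density with $\int t^{-1}d\nu<\infty$.

*The outlier model of [1].* Up to scale this is $(1-\varepsilon)\nu_G+\varepsilon\delta_A$, for which

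$$\kappa=(1-\varepsilon)p^2+\varepsilon J(p/A)\ge(1-\varepsilon)p^2+\varepsilon/4 .$$

However loud it is, an outlier counts for at least as much as a Gaussian snapshot with signal-to-noise ratio $1/2$.

*Noise of fixed norm.* For $\nu=\delta_1$ and $c>1/4$, the threshold solves $J(p)=c$. At $c=1/2$ it is $p\approx0.112$, against $0.707$ for (1), a gain of 8 dB. For $c<1/4$ there is no threshold: the localization function is estimated consistently even if $p_N\to0$ arbitrarily fast.

These gains depend on the noise energy being very precisely reproducible. Replacing $w_i$ by a Gaussian vector leaves the first-order spectral analysis of [1] unchanged, but it makes the texture law smooth and restores (1). We have not treated several sources, non-Gaussian signals or the critical case $\kappa=c$. Nor do we claim that $\rho$ is the largest overlap attainable above the threshold.
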